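\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}\newcommand{\pr}{\mathbb{P}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}\newcommand{\one}{\mathbf{1}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\u{\mathbf{u}}
\def\v{\mathbf{v}}\def\w{\mathbf{w}}\def\p{\mathbf{p}}\def\g{\mathbf{g}}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vd{\mathbf{d}}\def\ve{\mathbf{e}}
\def\vr{\mathbf{r}}\def\G{\mathbf{G}}\def\mH{\mathbf{H}}\def\W{\mathbf{W}}

\title{Measure for measure: Localization from a fixed catalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a catalog of $N$ Gaussian items in $\R^n$ is drawn once, and that each user, a point $\x$ in the unit ball, can tell us which of any two catalog items is closer to $\x$. We determine how accurately these comparisons locate all users simultaneously. Put $\beta=(N-2n)/(N-n)$. For large $n$ and every $N\ge(2+o(1))n$, the greatest distance between two users who agree on all comparisons is, up to constant factors, $N^{-\beta}-N^{-1}$. If instead $N/n$ stays below $2$, this distance is of order one. Uniform localization therefore has a sharp threshold at two items per dimension, beyond which its error exponent varies continuously with $N/n$. The same exponent governs stability: adversarially reversing a fraction $\kappa$ of the comparisons adds an error of order $\kappa^\beta$, and this is unavoidable for small $\kappa$. Finally, we give an efficient adaptive scheme that uses only catalog items.
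\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which a point can be located from the order of its distances to finitely many known points. Let $\p_1,\dots,\p_N\in\R^n$ be these known points, which we call the \emph{catalog}, and let $\x$ be unknown. For any $i$ and $j$ we may ask whether $\norm{\x-\p_i}<\norm{\x-\p_j}$. We cannot measure a distance, and we cannot add to the catalog.

The main application is preference learning. In the ideal point model \cite{coombs}, items and users share a feature space, and a user likes an item better the nearer it is. Massimino and Davenport \cite{md} analyzed this model when two new Gaussian items are generated for every comparison. They showed that roughly $nR/\epsilon$ comparisons locate all users in a ball of radius $R$ to accuracy $\epsilon$, that the error grows linearly with the fraction of corrupted answers, and that generating items near the current estimate saves exponentially many comparisons. They closed by observing that a real system must usually work with the items it has, and left the theory of that setting open.

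A fixed catalog changes the problem. Its $\binom N2$ bisecting hyperplanes are strongly dependent, and they impose a limit on accuracy that no choice of questions can overcome: two users who rank the catalog in the same way cannot be told apart.

\subsection{Main results}

Our central question is how large a catalog must be to locate every user to a given accuracy. We keep the item distribution of \cite{md} and, as in that paper, ask for a guarantee that holds for all users on a single draw of the items. For $N>2n$ define
\begin{equation}\label{eq:rate}
\beta:=\frac{N-2n}{N-n},\qquad \epsilon_*:=N^{-\beta}-N^{-1}.
\end{equation}
We show that the worst-case error is of order $R\epsilon_*$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Table~\ref{tbl} lists the main regimes. For example, $3n$ items give accuracy of order $Rn^{-1/2}$ and no better. More generally, for fixed $0<\vartheta<1$ the catalog size needed for accuracy $Rn^{-\vartheta}$ is
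\[
N=\Bigl(\frac{2-\vartheta}{1-\vartheta}+o(1)\Bigr)n .
\]
Applying \cite{md} to disjoint pairs of items would call for about $n^{1+\vartheta}$ items. In the other direction, the volume bound of \cite{md} only rules out errors below order $Rn/N^2$. When $N$ is proportional to $n$, both bounds miss the truth by a power of $n$.

\begin{table}[h]\centering
\caption{Order of the largest distance between users with identical comparisons.}\label{tbl}
\begin{tabular}{@{}ll@{}}\toprule
Catalog size & Distance divided by $R$\\\midrule
$N\le(2-\gamma)n$, with $\gamma>0$ fixed & $1$\\
$N=\alpha n$, with $\alpha>2$ fixed & $n^{-(\alpha-2)/(\alpha-1)}$\\
$N\ge n\log n$ & $n\log N/N^2$\\\bottomrule
\end{tabular}
\end{table}

We then show that $\beta$ is also the sharp H\"older exponent for recovering a user from a ranking (Theorem~\ref{thm:stable}). Thus the linear stability found in \cite{md} fails when $N$ is proportional to $n$, and it returns once $N\ge n\log n$. Finally, we show how to localize adaptively without creating new items (Proposition~\ref{prop:adaptive}).

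Our lower bounds for $N>2n$ are capped at $R(\log n)^{-10}$. Without noise, this costs a polylogarithmic factor in a window $N/n=2+o(1)$ and nothing elsewhere.

\subsection{Related work}

Locating a user from a ranking of known items is called ordinal external unfolding. The cells cut out by the bisectors were counted in \cite{good}, and \cite{jn} studies how many comparisons identify a cell. Arias-Castro, Berenfeld and Kane \cite{abk} prove consistency as the items become dense and raise the question of error rates. For rankings of linear measurements, the simulations of \cite{ngv} show a squared error decaying like $N^{-4}$. Bodini \cite{bodini} proves that the cell of one fixed point has radius $O(N^{-2})$, with constants depending on the dimension. The pairing of items with nearby scores in our Lemma~\ref{lem:pairs} also appears there. None of these works determines the largest cell, or how its size depends on the dimension.

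For independent hyperplanes, uniform results are well developed \cite{pv14,dms}. Those arguments rely on a number of independent observations equal to the number of hyperplanes, which we do not have.

Our proofs are closer to work on atypical projections of Gaussian data. When the sample size is proportional to the dimension, some projections are far from Gaussian \cite{bkn}, and Montanari and Zhou \cite{mz} bound the information dimension of their limit laws. Two users agree when a planar image of the catalog lies on an increasing curve, so our upper bound is similar in spirit, although we must work at scale $1/N$. Our lower bound plants scores near a lattice. Such ``parallel pancake'' distributions, and their near independence in different directions, are known from \cite{dks,clwe}.

The adaptive scheme combines the shrinking stages of \cite{bfnpw,md}, margin-based query selection \cite{bbz}, and the linear estimator of \cite{pv13}. Bayesian query selection for this model, including heuristics for finite pools, is developed in \cite{canal,nada}.

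\section{A fixed-catalog observation model}

Users lie in the ball $\B^n_R$. The items are $\p_i=R\sqrt{2/n}\,\g_i$, where $\g_1,\dots,\g_N$ are independent standard Gaussian vectors; this is the variance chosen in \cite{md}. Let $\G$ be the matrix with rows $\g_i^T$. The observations are
\[
\cA_{ij}(\x):=\operatorname{sign}\bigl(\norm{\x-\p_j}^2-\norm{\x-\p_i}^2\bigr),\qquad i<j,
\]
with $\operatorname{sign}(0)=1$, so that $\cA(\x)$ encodes a ranking with ties broken by index. Let $d_H$ be the fraction of the $\binom N2$ entries on which two observation vectors differ. On rankings this is the Kendall tau distance. We study
\[
\omega(\kappa):=\sup\bigl\{\norm{\x-\y}/R:\ \x,\y\in\B^n_R,\ d_H(\cA(\x),\cA(\y))\le\kappa\bigr\}.
\]
In particular, $R\,\omega(0)$ is the diameter of the largest cell.

By scaling we take $R=1$ from now on. Define the \emph{score} of item $i$ by
\[
s_i(\x):=\g_i^T\x-\frac{\norm{\g_i}^2-n}{\sqrt{2n}} .
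\]
Since $\norm{\x-\p_i}^2=\norm{\x}^2+2-2\sqrt{2/n}\,s_i(\x)$, a user prefers items with higher scores. Lemma~\ref{lem:density} in the appendix shows that for $\norm\z\le2$ and any unit vector $\v$, the pair $(s_i(\z),\g_i^T\v)$ has a density $f$ satisfying
\begin{equation}\label{eq:density}
c\,\one\{|a|,|b|\le1\}\le f(a,b)\le Ce^{-|a|-b^2/4}.
\end{equation}

Throughout, $n\ge n_0$ for a sufficiently large $n_0$, and $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $N$. The positive constants $c,C$ may change from line to line. They and $n_0$ are absolute, except in lower bounds, where they may depend on the fixed parameters $\eta$ and $\gamma$. We use two standard facts \cite{hdp}. The unit ball and sphere have $\delta$-nets of size at most $(3/\delta)^n$ for $\delta\le1$. The singular values of an $M\times d$ standard Gaussian matrix with $M\ge d$ lie within $\sqrt d+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$.

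\section{Guarantees in the noise-free setting}

We begin with error-free comparisons. The lemmas are stated in enough generality to cover the noisy case in Section~\ref{sec:noise} as well.

\begin{theorem}\label{thm:upper}
Let $N>2n$. With probability at least $1-e^{-n}$, all $\x,\y\in\B^n_1$ with $\cA(\x)=\cA(\y)$ satisfy
\[
\norm{\x-\y}\le C\bigl(N^{-\beta}-N^{-1}\bigr).
\]
\end{theorem}

The exponent can be read off from a rough count. Consecutive scores are about $1/N$ apart. At that resolution there are about $N^n(\epsilon N)^n$ pairs of users at distance $\epsilon\gg1/N$, and each pair produces the same ranking with probability about $(\epsilon N)^{-N}$. The product equals one at $\epsilon=N^{-\beta}$. Lemma~\ref{lem:count} makes this count precise, and Lemma~\ref{lem:pairs} handles distances below $1/N$.

\begin{lemma}\label{lem:count}
Let $N>2n$. With probability at least $1-e^{-n}/2$, we have $\omega(\kappa)\le C(\kappa+1/N)^\beta$ for all $\kappa\in[0,1]$.
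\end{lemma}

\begin{proof}
It suffices to show that $\omega(1/M)\le\epsilon:=C'M^{-\beta}$ for every $M\in[N]$, where $C'$ is a large constant. Fix $M$. We may assume $\epsilon\le2$. Let $F(s)=\frac12+\frac1\pi\arctan s$, and quantize the scores by $A_i(\x)=\lceil MF(s_i(\x))\rceil\in[M]$.

We claim that whenever $d_H(\cA(\x),\cA(\y))\le1/M$, the pair $(A(\x),A(\y))$ belongs to a deterministic set of size $(CM)^N$. Rank the items by increasing score, and let $k_i(\x)=\lceil M\operatorname{rank}_i(\x)/N\rceil$. This divides the items into $M$ nonempty blocks of size at most $2N/M$. There are at most $M^N$ possibilities for $k(\x)$. The change in an item's rank is at most the number of reversed pairs containing it, so $\norm{k(\x)-k(\y)}_1\le2N$. Only $C^N$ integer vectors have $\ell_1$ norm $O(N)$, so there are $C^N$ possibilities for $k(\y)$ given $k(\x)$.

To specify $A$ given $k$, let $t_j$ be the largest value of $A_i$ in block $j$, with $t_0=1$. The sequence $t$ is nondecreasing, so it can be chosen in at most $4^M$ ways. Then $A_i$ has $t_{k_i}-t_{k_i-1}+1$ possible values. These numbers sum to at most $4N$, so their product is at most $4^N$. This proves the claim.

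Now suppose $\omega(1/M)>\epsilon$. Moving $\y$ toward $\x$ cannot increase $d_H$, so there is a pair as in the claim with $\norm{\x-\y}=\epsilon$. Approximate $\x$ by $\x_0$ in a $(1/M)$-net of the ball, and $\y-\x$ by $\y_0-\x_0$ in a $(1/M)$-net of the sphere of radius $\epsilon$. On the event $\norm\G\le3\sqrt N$,
\[
\norm{A(\x)-A(\x_0)}_1\le4N,\qquad\norm{A(\y)-A(\y_0)}_1\le7N .
\]
Hence $(A(\x_0),A(\y_0))$ also lies in a deterministic set of size $(CM)^N$.

For fixed $\x_0,\y_0$, the bound \eqref{eq:density} shows that $(F(s_i(\x_0)),F(s_i(\y_0)))$ has density at most
\[
\sup_{a,b}\ \pi^2(1+a^2)\bigl(1+(a+\epsilon b)^2\bigr)f(a,b)/\epsilon\le C/\epsilon .
\]
The items are independent, so a union bound over the nets gives a probability of at most
\[
(3M)^n(3\epsilon M)^n(CM)^N\Bigl(\frac{C}{\epsilon M^2}\Bigr)^N\le C^N(\epsilon M^\beta)^{n-N}\le e^{-2N}
\]
for $C'$ large. Sum over $M$ and add $\pr[\norm\G>3\sqrt N]\le2e^{-4N/5}$.
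\end{proof}

For the next lemma, fix a center $\z$ and an integer $m\le c_0N$, where $c_0$ is a small constant. Cut $[-1,1)$ into intervals of length $\tau:=1/\lfloor c_0N^2/m\rfloor$. From each of the first $m$ intervals containing at least two scores $s_i(\z)$, take the two items of smallest index. If the $j$th pair is $i<i'$, put $\w_j=\g_i-\g_{i'}$ and $\Delta_j=s_i(\z)-s_{i'}(\z)$, so that $|\Delta_j|\le\tau$. Let $\W$ have rows $\w_j^T$. Call $\z$ \emph{good} if $m$ pairs are found, $\norm\W\le C_1\sqrt m$, and for every unit vector $\v$ at least $c_1m$ pairs satisfy
\begin{equation}\label{eq:good}
\Delta_j\ge\tau/2,\qquad\w_j^T\v\le-1/2 .
\end{equation}

\begin{lemma}\label{lem:pairs}
The constants $c_0,c_1,C_1$ can be chosen so that the following hold.
\begin{itemize}
\item[(i)] If $Cn\le m\le c_0N$ and $\norm\z\le2$, then $\z$ is good with probability at least $1-e^{-cm}$.
\item[(ii)] If $N\ge Cn\log N$, then with probability at least $1-e^{-n}/2$ we have $\omega(\kappa)\le C(\kappa+n\log N/N^2)$ for all $\kappa\le c/N$.
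\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider a Poisson number of items with mean $N/2$. This number is at most $N$ with probability $1-e^{-cN}$. The interval counts are then independent, and by \eqref{eq:density} and $N\tau\le1$ each is at least two with probability at least $c(N\tau)^2$. The expected number of such intervals is at least $cN^2\tau\ge2m$ for $c_0$ small. By Chernoff's bound, $m$ pairs are found with probability $1-e^{-cm}$.

Return to the $N$ items and reveal only which interval, if any, contains each score. This determines the pairs. The selected items remain independent, and the two members of a pair have the same law. By \eqref{eq:density}, each $\g_i^T\v$ has conditional density at most $Ce^{-b^2/4}$. Thus the $\w_j$ are independent, centered and uniformly subgaussian, and the usual net argument \cite[Section~4.4]{hdp} gives $\norm\W\le C_1\sqrt m$ with probability $1-e^{-m}$.

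Fix a unit vector $\v_0$. With conditional probability at least $c$, the first item of a pair has its score in the top quarter of the interval and $\g_i^T\v_0\le-\frac12$, while the second has its score in the bottom quarter and $\g_{i'}^T\v_0\ge\frac12$. So with probability $1-e^{-cm}$, at least $2c_1m$ pairs have $\Delta_j\ge\tau/2$ and $\w_j^T\v_0\le-1$. Since $m\ge Cn$, a union bound extends this to a net of the sphere with mesh $\sqrt{c_1}/(2C_1)$. For any $\v$ and its nearest net point, $\norm{\W(\v-\v_0)}^2\le c_1m/4$. Hence at most $c_1m$ of these pairs violate \eqref{eq:good}.

(ii) By (i), with the stated probability every point of an $N^{-3}$-net of the ball is good for every $m$ with $Cn\log N\le m\le c_0N$. Let $\y=\x+t\v$ with $t\ge3\tau$, and let $\z$ be the net point nearest $\x$. Then $|\w_j^T(\x-\z)|\le\tau/4$. A pair satisfying \eqref{eq:good} therefore has score difference in $[\tau/4,5\tau/4]$ at $\x$ and a negative one at $\y$. So $\omega(\kappa)\le3\tau$ whenever $c_1m>\kappa N^2$. Take $m=\lceil C(\kappa N^2+n\log N)\rceil$.
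\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $N\epsilon_*=\exp\bigl(\frac{n\log N}{N-n}\bigr)-1$. Consequently
\begin{equation}\label{eq:compare}
\epsilon_*\ge n\log N/N^2\ \text{ always},\qquad\epsilon_*\ge cN^{-\beta}\ \text{ if }N\le Cn\log N .
\end{equation}
Apply Lemma~\ref{lem:count} if $N\le Cn\log N$, and Lemma~\ref{lem:pairs}(ii) otherwise.
\end{proof}

\subsection{Matching lower bounds}

We next show that the pairs of users allowed by the count above really exist.

\begin{theorem}\label{thm:lower}
Fix $\eta,\gamma\in(0,1)$. Each of the following holds with probability at least $1-\eta$.
\begin{itemize}
\item[(i)] If $N>2n$, then $\omega(0)\ge c\min\{\epsilon_*,(\log n)^{-10}\}$, where $c$ depends only on $\eta$.
\item[(ii)] If $N\le(2-\gamma)n$, then $\omega(0)\ge c$, where $c$ depends only on $\gamma$.
\end{itemize}
\end{theorem}

The minimum in (i) equals $\epsilon_*$ as soon as $N/n\ge2+11\log\log n/\log n$.

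The construction is best pictured by moving a user from $\x$ to $\x+\u$, so that each score moves at constant speed. Suppose that half of the scores start in tight, well separated clusters and spread out, while the other half converge to tight clusters lying in between. Then no scores cross in the middle of the trip. We find such $\x$ and $\u$ by a weighted second moment argument. One factor of the weight creates the clusters, and another arranges the scores within each cluster. Both factors are normalized to leave the coarse distribution of the scores unchanged, which makes the weights of distant users almost uncorrelated.

\paragraph{Weights.}
Let $N>2n$ and fix $\lambda,\delta\in(0,\frac12]$. Let $\theta=(\x,\u)$, where $\x$ is uniform on $\B^n_{1/2}$ and $\u$ is independent and uniform on the shell $\lambda/2\le\norm\u\le\lambda$. Given a partition $[N]=S_1\cup S_2$, put
\[
a_i=\begin{cases}s_i(\x),&i\in S_1,\\ s_i(\x+\u),&i\in S_2,\end{cases}\qquad b_i=\g_i^T\u/\lambda .
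\]
For fixed $\theta$, the density of $(a_i,b_i)$ obeys the upper bound in \eqref{eq:density}. Cut the line into \emph{bins} $[k\delta,(k+1)\delta)$. A \emph{cube} is a product of $N$ bins, and it splits the items into \emph{groups} $B$ that share a bin. We use nonnegative weights
\[
Z_\theta=\Psi_\theta\,U(\va,\vb),\qquad\Psi_\theta=\prod_i\psi_i(a_i,b_i),
\]
subject to two conditions.
\begin{itemize}
\item[(W1)] Either all $\psi_i\equiv1$, in which case we set $P=0$; or $N\le n^2$ and each $\psi_i(\cdot,b)$ is constant on bins, is at most $N^2$, and has period $P$ and mean at most one.
\item[(W2)] For each $\vb$, some cubes are declared \emph{admissible}. These lie in $[-2\log N,2\log N]^N$ and satisfy $\sum_B|B|^2\le D$, where $D\ge N$. On other cubes $U=0$. On an admissible cube, $U$ is the indicator of a set, normalized to have average one. This set is a product over the groups, and each factor is symmetric about the center of the corresponding face of the cube.
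\end{itemize}
Write $\one_{\rm adm}$ for the indicator that $\va$ lies in an admissible cube. For two parameters $\theta,\theta'$, let $t=t(\theta,\theta')\le1$ be the distance from $\x'-\x$ to $\operatorname{span}(\u,\u')$. Let $v_n$ be the volume of $\B^n_1$. For independent $\theta,\theta'$,
\begin{equation}\label{eq:near}
\pr[t<t_0]\le2^n(v_{n-2}/v_n)\,t_0^{n-2}\le C^nt_0^{n-2}.
\end{equation}
Finally, set $L=\log N$ if $N\le n^2$, and $L=N^{1/10}$ otherwise.

\begin{lemma}\label{lem:weights}
Assume (W1), and let $P\log N\le t_0\le1$ with $t_0>0$. For almost all $\theta,\theta'$ with $t\ge t_0$, we have $\E\Psi_\theta\Psi_{\theta'}\le1+o(1)$. If also (W2) holds and
\begin{equation}\label{eq:fine}
D\,(\delta L\log N/t_0)^2=o(1),
\end{equation}
then $\E Z_\theta Z_{\theta'}\le1+o(1)$ for such pairs, and $\E Z_\theta\ge\E[\Psi_\theta\one_{\rm adm}]-o(1)$ for every $\theta$. Expectations are over the catalog, and the errors are uniform in $\theta,\theta'$.
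\end{lemma}

The proof is in Appendix~\ref{app:weights}. We apply it to the average $Z$ of $Z_\theta$ over $\theta$, using
\begin{equation}\label{eq:second}
\pr[Z>0]\ge(\E Z)^2/\E Z^2 .
\end{equation}
The first application uses only the factor $U$.

\begin{lemma}\label{lem:gaps}
Let $N>2n$. With probability $1-o(1)$, $\omega(0)\ge c\min\{1/N,\ n\log N/N^2\}$.
\end{lemma}

\begin{proof}
Take $S_2=\emptyset$, $\psi_i\equiv1$, $\delta=N^{-9/10}$, $t_0=N^{-1/10}$, and $\lambda=c\min\{1/N,n\log N/N^2\}$. Call a cube admissible if it lies in $[-2\log N,2\log N]^N$ and every group has $\sum_{i\in B}(1+|b_i|)\le C'N\delta$. By \eqref{eq:density}, the first condition fails with probability $O(1/N)$. Also $\E\exp((1+|b_i|)\one\{a_i\in I\})\le1+C\delta$ for each bin $I$. So for $C'$ large, a given bin violates the second condition with probability at most $e^{-N\delta}$. Hence $\E\one_{\rm adm}=1-o(1)$. We may take $D=C'N^2\delta$, and the left side of \eqref{eq:fine} is $O(N^{-3/10}\log^2N)$.

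Let $U$ enforce that the intervals $[a_i-\lambda|b_i|,a_i+\lambda|b_i|]$ are disjoint and lie inside their bins. This has the form required by (W2). If $Z_\theta>0$, then $\x$ and $\x+\u$ give the same ranking, so $\omega(0)\ge\lambda/2$.

The placements of $k$ labeled disjoint intervals of total length $l$ in a bin have volume $(\delta-l)^k$. Thus, for $c$ small,
\[
Z_\theta\le(1-2C'\lambda N)^{-N}\le e^{4C'\lambda N^2}\le N^{n/50}.
\]
By \eqref{eq:near}, pairs with $t<t_0$ contribute at most $N^{n/25}C^nN^{-(n-2)/10}=o(1)$ to $\E Z^2$. Lemma~\ref{lem:weights} and \eqref{eq:second} complete the proof.
\end{proof}

\begin{lemma}\label{lem:clusters}
Given $\eta$, there are constants $c_2,C_2$ with the following property. Let $N>2n$ and $\delta\ge1/N$, and suppose that $\lambda_0:=\min\{c_2\delta^\beta,(\log n)^{-10}\}\ge\delta$. Then $\omega(C_2\delta)\ge\lambda_0/8$ with probability at least $1-\eta$. If $\delta=1/N$, the same holds for $\omega(0)$.
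\end{lemma}

\begin{proof}
We choose $c_2\le1/e$ at the end; no other constant depends on it. The hypothesis gives $N^{1-\beta}\ge e$, so $N\le n+n\log N$ and hence $N\le n^2$. Put $K=\lfloor\lambda_0/\delta\rfloor\le N$ and $\lambda=K\delta\ge\lambda_0/2$. Choose $S_1,S_2$ with sizes $N_1,N_2\ge n$.

\emph{The clusters.}
Let $J=\lceil\log N\rceil$ and $P=27J^3\lambda$. A \emph{type} is a pair $(\sigma,\ell)\in\{1,2\}\times[J]$. For each type take $\lceil J^3/\ell^3\rceil$ intervals of length $4\ell\lambda$. Their total length is at most $16J^3\lambda\sum_\ell\ell^{-2}\le P$. Lay them end to end starting at $0$, and repeat the pattern with period $P$. Every midpoint lies in $\lambda\Z$. The bin starting at the midpoint is the \emph{site} of that interval.

An item $i\in S_\sigma$ has type $(\sigma,\ell_i)$, where $\ell_i=\lfloor|b_i|\rfloor+1$. Let $\psi_i(\cdot,b_i)$ be the indicator of the sites of that type, normalized to have mean one. If $\ell_i>J$, let it be zero. Then
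\begin{equation}\label{eq:psi}
\psi_i(a,b_i)\le27\ell_i^3\psi_0(a),\qquad\text{where }\psi_0(a):=K\one\{a\in\lambda\Z+[0,\delta)\}.
\end{equation}
Condition (W1) holds, and $t_0:=\lambda^{1/4}\ge P\log N$. By Lemma~\ref{lem:wrap} and the Gaussian tail of $b_i$, we have $\E\psi_i=1+O(N^{-5})$, so $\E\Psi_\theta=1+o(1)$.

Suppose $\Psi_\theta>0$, and consider the users $\x+r\u$ with $\frac14\le r\le\frac34$. They form a segment of length at least $\lambda_0/8$ in the ball. The score of item $i$ is $a_i+r\lambda b_i$ if $i\in S_1$, and $a_i-(1-r)\lambda b_i$ if $i\in S_2$. It never leaves the interval of length $4\ell_i\lambda$ around its site. Items at the same site belong to the same $S_\sigma$. Hence $i$ and $j$ can change order along the segment only if
\begin{equation}\label{eq:cross}
\text{they share a bin and }|a_i-a_j|\ge\lambda|b_i-b_j|/4 .
\end{equation}

\emph{Admissible cubes.}
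Write $\log_+=\max\{\log,0\}$, and let $X$ be the sum of $\log_+\bigl(12/(K|b_i-b_j|)\bigr)$ over pairs sharing a bin. Condition \eqref{eq:cross} forces $|b_i-b_j|\le4/K$, so at most $X$ pairs change order. The integral of $\psi_j$ over one bin is at most $27\ell_j^3\lambda$, and $\int\psi_i(a,b)e^{-|a|}\,da\le C$. So \eqref{eq:density} gives, for any function $\varphi\ge0$,
\[
\E\bigl[\Psi_\theta\,\one\{i,j\text{ share a bin}\}\,\varphi(b_i-b_j)\bigr]\le C\lambda\iint\varphi(b-b')e^{-(b^2+b'^2)/8}\,db\,db' .
\]
It follows that $\E[\Psi_\theta X]\le CN^2\delta$ and $\E[\Psi_\theta\sum_B|B|^2]\le CN^2\lambda$. Similarly $\E[\Psi_\theta\ell_i]\le C$ and $\E[\Psi_\theta\one\{|a_i|>2\log N-1\}]\le CN^{-2}$. Call a cube admissible if it lies in $[-2\log N,2\log N]^N$ and
\[
X\le C'N^2\delta,\qquad\sum_B|B|^2\le D:=C'N^2\lambda,\qquad\sum_i\ell_i\le C'N .
\]
For $C'$ large in terms of $\eta$, Markov's inequality gives $\E[\Psi_\theta\one_{\rm adm}]\ge1-\eta/4$.

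\emph{The two weights.}
For the first assertion take $U=\one_{\rm adm}$. If $Z_\theta>0$, the ends of the segment disagree on at most $C'N^2\delta$ pairs, which gives the assertion with $C_2=4C'$.

For the second assertion, where $\delta=1/N$, let $U$ enforce $|a_i-a_j|<\lambda|b_i-b_j|/4$ for all distinct $i,j$ in the same group. This has the form required by (W2), and by \eqref{eq:cross} it rules out every change of order. To bound $U$, place the items of a group in increasing order of $b_i$. It suffices to impose the constraint on consecutive items, and each such constraint leaves at least a fraction $\min\{1,K|b_i-b_j|/4\}$ of the bin. Thus $U\le e^X\le C^N$. The left side of \eqref{eq:fine} is $C'\sqrt\lambda\log^4N=o(1)$.

In both cases, Lemma~\ref{lem:weights} shows that $\E Z\ge1-\eta/4-o(1)$ and that pairs with $t\ge t_0$ contribute at most $1+o(1)$ to $\E Z^2$. (In the first case we use $Z_\theta\le\Psi_\theta$, so \eqref{eq:fine} is not needed.) By \eqref{eq:second}, it remains to show that the other pairs contribute $o(1)$.

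\emph{Nearby parameters.}
By \eqref{eq:psi} and admissibility, $Z_\theta\le C^N\prod_i\psi_0(a_i)$. Consider two users $\z,\z'$ at distance $r$. If $\psi_0$ is nonzero at both scores of item $i$, then $\g_i^T(\z-\z')$ is within $\delta$ of $\lambda\Z$. Therefore \eqref{eq:density} yields
\[
\E\,\psi_0(s_i(\z))\psi_0(s_i(\z'))\le CK\min\{1,\ \delta/r+\delta/\lambda\}\le Ch(r),
\]
where $h(r):=\min\{K,\max\{1,\lambda/r\}\}$. Put $\z_1=\x-\x'$ and $\z_2=\z_1+\u-\u'$, and let $H_\sigma(\z)=h(\norm\z)^{N_\sigma}\one\{\norm\z\le\lambda\}$. Independence of the items gives
\[
\E Z_\theta Z_{\theta'}\le C^N\bigl(1+H_1(\z_1)\bigr)\bigl(1+H_2(\z_2)\bigr).
\]
Moreover,
\[
\int H_\sigma\le K^{N_\sigma-n+1}\int_{\norm\z\le\lambda}(\lambda/\norm\z)^{n-1}\,d\z=K^{N_\sigma-n+1}\,nv_n\lambda^n .
\]
Each of $\z_1,\z_2$ has density at most $2^n/v_n$, and their joint density is at most $2^{n+1}/(v_n^2\lambda^n)$. Together with \eqref{eq:near}, this bounds the contribution of $t<t_0$ by
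\[
C^N\bigl(\lambda^{n/5}+K^{N-2n}\lambda^n\bigr).
\]
Finally,
\[
\lambda^n\le K^{N-2n}\lambda^n=(\lambda/\delta^\beta)^{N-n}\le c_2^{N/2},
\]
so the contribution is $o(1)$ for $c_2$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) If $c_2N^{1-\beta}\ge1$, apply Lemma~\ref{lem:clusters} with $\delta=1/N$. Otherwise $n\log N/(N-n)$ is bounded, so $\epsilon_*\le C\min\{1/N,n\log N/N^2\}$ and Lemma~\ref{lem:gaps} applies.

(ii) Here the clusters can be made exact by solving linear equations. Adding items only decreases $\omega(0)$, so we may assume $\gamma\le\frac12$ and $N=2M$ with $M=n-\lfloor\gamma n/2\rfloor$. Split the items into halves $S_1,S_2$ with matrices $\G_1,\G_2$. Let $\mH$ be the restriction of $\G_2$ to $\ker\G_1$, an $M\times(n-M)$ Gaussian matrix. With probability $1-o(1)$, the singular values of $\G_1^T$ and $\mH$ lie in $[c\sqrt n,3\sqrt n]$.

We use Kashin's theorem \cite{kashin,gg}: with probability $1-o(1)$, a uniformly random subspace of $\R^M$ whose codimension is at least a fixed fraction of $M$ satisfies $\norm\y_1\ge c\sqrt M\norm\y$ for all its vectors $\y$. Applied to $\ker\mH^T$, it gives $\norm{\y_T}_1\le\norm{\y_{T^c}}_1$ on that subspace whenever $|T|\le c_3n$. Consequently, any vector $\vr$ indexed by such a $T$ extends to a vector in the range of $\mH$ with the same $\ell_\infty$ norm. Otherwise we could separate the range from the box of extensions, obtaining $\y\in\ker\mH^T$ with $\y_T^T\vr>\norm\vr_\infty\norm{\y_{T^c}}_1$, which is impossible.

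Fix a small constant $\lambda$. Rounding the scores $s_i(\mathbf0)$, $i\in S_1$, to $\lambda\Z$ and taking the least-norm solution gives $\x_0$ with $s_i(\x_0)\in\lambda\Z$ on $S_1$ and $\norm{\x_0}\le C\lambda\le\frac14$. This point is independent of $\G_2$. Let $T$ consist of the $i\in S_2$ with $s_i(\x_0)$ within $2\delta$ of $\lambda\Z$. By \eqref{eq:density}, each item belongs to $T$ with probability at most $C\delta/\lambda$. For a small enough constant $\delta\le\lambda/4$, we have $|T|\le c_3n$ with probability $1-o(1)$.

By the extension property, some $\w\in\ker\G_1$ pushes each score in $T$ a distance $\delta$ away from its nearest lattice point and moves the other scores by at most $\delta$. Also $\norm\w\le C\delta\le\frac14$. At $\x=\x_0+\w$, the scores in $S_1$ lie on $\lambda\Z$ and those in $S_2$ are at least $\delta$ away from it.

Let $\u$ be a vertex of the polytope $\{\u\in\ker\G_2:\norm{\G_1\u}_\infty\le\delta\}$. At least $n-M$ constraints are tight, so $\norm\u\ge\delta\sqrt{n-M}/(3\sqrt n)\ge c$. Along $\x+r\u$, $0<r<1$, the scores in $S_2$ stay fixed. Those in $S_1$ leave their lattice points at constant speeds and travel less than $\delta$. No pair changes order, and a part of this segment of length $\min\{\norm\u,\frac12\}$ lies in the ball.
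\end{proof}

\section{Stability in noise}\label{sec:noise}

We now allow two users to disagree on some comparisons. For independent pairs, \cite[Theorem~3]{md} bounds their distance by a multiple of $d_H$ plus a term that vanishes with the number of comparisons. For a fixed catalog, $d_H$ must be raised to the power $\beta$.

\begin{theorem}\label{thm:stable}
Let $N>2n$. With probability at least $1-e^{-n}$, all $\x,\y\in\B_1^n$ satisfy
\begin{equation}\label{eq:holder}
\norm{\x-\y}\le C\Bigl(d_H(\cA(\x),\cA(\y))^\beta+\epsilon_*\Bigr).
\end{equation}
Conversely, given $\eta$ there is $c>0$ such that for each $\kappa\in[0,1]$, with probability at least $1-\eta$,
\[
\omega(\kappa)\ge c\min\bigl\{\kappa^\beta+\epsilon_*,\ (\log n)^{-10}\bigr\}.
\]
\end{theorem}

Since $\kappa^\beta=\kappa\cdot(1/\kappa)^{n/(N-n)}$, the first term in \eqref{eq:holder} is linear at a small level $\kappa$ precisely when $N$ is at least of order $n\log(1/\kappa)$.

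\begin{proof}
If $N\le Cn\log N$ or $\kappa\ge c/N$, then $(\kappa+1/N)^\beta\le C(\kappa^\beta+\epsilon_*)$ by \eqref{eq:compare}, and Lemma~\ref{lem:count} applies. Otherwise use Lemma~\ref{lem:pairs}(ii), \eqref{eq:compare} and $\kappa\le\kappa^\beta$. This proves \eqref{eq:holder}.

For the converse we combine three bounds, each with failure probability $\eta/3$. The first is Theorem~\ref{thm:lower}(i), which accounts for $\epsilon_*$. The second is $\omega(\kappa)\ge c\kappa$. Indeed, by \eqref{eq:density} a given pair separates $\mathbf0$ from a fixed $\y$ with probability at most $C\norm\y$, and we apply Markov's inequality.

It remains to account for $\kappa^\beta\le C_2\delta^\beta$, where $\delta=\kappa/C_2$. Suppose $\delta\ge1/N$. If $\lambda_0\ge\delta$, we use Lemma~\ref{lem:clusters} as the third bound, and if $\lambda_0<\delta$ the second bound suffices. Suppose instead that $\delta<1/N$. Then $\delta^\beta\le\delta+2\epsilon_*$, so the first two bounds suffice. For $\beta\ge\frac12$ this inequality holds because $s^\beta-s$ increases on $[0,\frac14]$, and for $\beta<\frac12$ it holds because $N^{-\beta}\le2\epsilon_*$.
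\end{proof}

\section{Estimation algorithms and guarantees}

\subsection{Estimation guarantees}

Without noise, we can sort the catalog with $O(N\log N)$ comparisons and then find a point of the ball satisfying the $N-1$ resulting linear inequalities. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, this convex feasibility problem has worst-case error of the optimal order $\epsilon_*$.

Now let an adversary reverse any fraction $\kappa$ of the $\binom N2$ comparisons, so that we observe $\bar\cA$. Let $\widehat\x$ minimize $d_H(\cA(\widehat\x),\bar\cA)$ over the ball. The triangle inequality gives $d_H(\cA(\widehat\x),\cA(\x))\le2\kappa$, and hence
\[
\norm{\widehat\x-\x}\le C(\kappa^\beta+\epsilon_*)
\]
for all users and all corruptions at once. No estimator has worst-case error below $\omega(\kappa)/2$, since the adversary can replace $\cA(\x)$ by any $\cA(\y)$ within distance $\kappa$. Thus $\kappa^\beta+\epsilon_*$ is the minimax rate whenever it is at most $(\log n)^{-10}$. We make no claim that this minimization can be done efficiently.

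\subsection{Adaptive estimation}

For a large catalog, sorting asks far too many questions. The scheme of \cite{md} generates items whose bisectors pass near the current estimate. The pairs of Lemma~\ref{lem:pairs} supply such bisectors from within the catalog.

Fix $m$. Let $\mu=\min\{\frac14,c_1/(8C_1)\}$ and $r_k=(1-\mu^2/4)^k$, and start from $\z_0=\mathbf0$. At stage $k$, present the $m$ pairs formed at the center $\z_k$. Record $y_j=1$ if the first item of pair $j$ is preferred and $y_j=-1$ otherwise, and put $\vd=\sum_jy_j\w_j$. Let $\z_{k+1}$ be the point of the grid $\frac{\mu^2r_k}{2\sqrt n}\Z^n$ nearest to
\[
\z_k+\mu r_k\,\vd/\norm\vd ,
\]
omitting the step if $\vd=\mathbf0$ or the pairs do not exist. Output $\widehat\x=\z_k$ once $r_k\le\epsilon$. A stage takes $O(Nn+N\log N)$ arithmetic operations.

\begin{proposition}\label{prop:adaptive}
Let $Cn\le m\le c_0N$ and $Cm/N^2\le\epsilon\le1$. The scheme uses at most $Cm\log(2/\epsilon)$ comparisons. Suppose that at most $cm$ answers in each stage are wrong.
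\begin{itemize}
\item[(i)] For each fixed $\x\in\B^n_1$, $\norm{\widehat\x-\x}\le\epsilon$ with probability at least $1-C\log(2/\epsilon)e^{-cm}$.
\item[(ii)] If $m\ge Cn\log N$, then with probability at least $1-e^{-cm}$ this accuracy holds for all $\x\in\B^n_1$.
\end{itemize}
\end{proposition}

\begin{proof}
We show that if $\z_k$ is good and $\norm{\x-\z_k}\le r_k$, then $\norm{\x-\z_{k+1}}\le r_{k+1}$. Rounding costs at most $\mu^2r_k/4$, so this follows from the triangle inequality when $\norm{\x-\z_k}\le r_k/2$.

Otherwise let $\v$ be the direction of $\x-\z_k$. The correct answer is the sign of $\Delta_j+\norm{\x-\z_k}\w_j^T\v$, so it satisfies $y_j\w_j^T\v\ge|\w_j^T\v|-4\tau/r_k$. Wrong answers change $\v^T\vd$ by at most $2\sqrt{cm}\norm\W$. Since $r_k>\epsilon\ge C\tau$, property \eqref{eq:good} gives $\v^T\vd\ge c_1m/4$. Also $\norm\vd\le\sqrt m\norm\W\le C_1m$, so $\v^T\vd\ge2\mu\norm\vd$. Before rounding, the squared error is therefore at most $r_k^2(1-2\mu^2+\mu^2)$. After rounding, the error is at most $r_k(1-\mu^2/2+\mu^2/4)=r_{k+1}$.

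At each stage, at most $C^n$ grid points lie within $r_k$ of a fixed $\x$, and at most $(CN^2)^n$ lie in $\B^n_2$. Apply Lemma~\ref{lem:pairs}(i) with a union bound over the former for (i) and over the latter for (ii).
\end{proof}

With $m=Cn$, a given user is located using $O(n\log(2/\epsilon))$ comparisons from a catalog of $O(n+\sqrt{n/\epsilon})$ items. This number of comparisons is optimal in order for $\epsilon\le\frac12$, because $q$ answers produce at most $2^q$ estimates, and covering half of the ball takes at least $\epsilon^{-n}/2$ of them. When $N\ge Cn\log N$, part (ii) reaches the limiting accuracy $O(\epsilon_*)$ for all users with $O(n\log^2N)$ comparisons.

\section{Discussion}

We have found the resolution of a Gaussian catalog, $N^{-\beta}-N^{-1}$, and its sensitivity to corrupted comparisons, $\kappa^\beta$. When $N$ is a large constant multiple of $n$, Proposition~\ref{prop:adaptive} shows that the users responsible for these rates occupy an exponentially small part of the ball. A typical user is located to $O(1/n)$, while the worst is located only to $n^{-\beta}$. With independent pairs, the upper and lower bounds of \cite{md} leave room for no more than a logarithmic gap of this kind.

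Several questions remain. We have not removed the cap $(\log n)^{-10}$ from the lower bounds, and we do not know an efficient estimator with error $\kappa^\beta+\epsilon_*$ under adversarial noise. Our upper bounds use only the independence of the items and the density bounds \eqref{eq:density}, which also control $\norm\G$ up to a constant, but the lower bounds use the Gaussian law more closely. It would be useful to know how much a deliberately designed catalog can improve on a random one.

\appendix
\section{Supporting lemmas}

Let $V$ be a four-dimensional subspace containing $\z$, and let $\g_V$ be the projection of $\g_i$ onto $V$. Then
\begin{equation}\label{eq:split}
s_i(\z)=\g_V^T\z-\frac{\norm{\g_V}^2-6}{\sqrt{2n}}-Y,\qquad Y=\frac{\chi^2_{n-4}-(n-6)}{\sqrt{2n}},
\end{equation}
where $Y$ is independent of $\g_V$. The density of $Y$ is
\[
q(y)=q(0)\bigl(\rho e^{1-\rho}\bigr)^{(n-6)/2},\qquad\text{for }\rho:=1+\frac{\sqrt{2n}}{n-6}\,y>0 .
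\]
It is log-concave, and by Stirling's formula it converges locally uniformly to the standard normal density $\phi$. Hence, for large $n$, $q(y)\le Ce^{-|y|}$ everywhere and $q\ge c$ on $[-6,6]$.

\begin{lemma}\label{lem:density}
The bounds \eqref{eq:density} hold for $\norm\z\le2$ and $\norm\v=1$.
\end{lemma}

\begin{proof}
Choose $V$ to contain $\v$ as well. By \eqref{eq:split},
\[
f(a,b)=\phi(b)\,\E\Bigl[q\Bigl(\g_V^T\z-\tfrac{\norm{\g_V}^2-6}{\sqrt{2n}}-a\Bigr)\Bigm|\g_V^T\v=b\Bigr].
\]
The integrand is at most $C\exp(-|a|+2\norm{\g_V}+\norm{\g_V}^2/8)$, whose conditional mean is at most $C\exp(-|a|+2|b|+b^2/8)$. This gives the upper bound. For the lower bound, restrict to $\norm{\g_V}\le2$.
\end{proof}

\begin{lemma}\label{lem:wrap}
Let $n\le N\le n^2$ and $0<P\log N\le t\le1$, and let $\xi$ be standard normal. Modulo $P$, each of $Y$ and $t\xi$ has density within a factor $1\pm N^{-5}$ of the uniform density.
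\end{lemma}

\begin{proof}
The $k$th Fourier coefficient of $Y$ modulo $P$, for $k\ne0$, has modulus
\[
\Bigl(1+\frac{8\pi^2k^2}{nP^2}\Bigr)^{-(n-4)/4}\le\frac n{k^2}\Bigl(1+\frac{\log^2N}{n}\Bigr)^{-(n-8)/4}\le\frac n{k^2}\,e^{-c\log^2N}.
\]
That of $t\xi$ is $e^{-2\pi^2k^2t^2/P^2}\le e^{-k^2\log^2N}$. In both cases the sum over $k\neq0$ is at most $N^{-5}$.
\end{proof}

\begin{lemma}\label{lem:majorant}
Let $N>2n$, and let $L$ be as in Lemma~\ref{lem:weights}. There are positive functions $\bar q\ge q$ and $\bar\phi\ge\phi$ whose logarithmic derivatives are bounded by $L$ and are $8L^2$-Lipschitz. Each agrees with the original density outside at most two half-lines, on which its total integral is at most $N^{-10}$.
\end{lemma}

\begin{proof}
Beyond the points where the log-density has slope $\pm L$, continue it along its tangent. Concavity makes the result a majorant. Its integral over each modified half-line is the density at the endpoint divided by $L$. For $\phi$ this is at most $e^{-L^2/2}$. For $q$ we have
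\[
(\log q)'=\sqrt{n/2}\,(1/\rho-1),\qquad(\log q)''=-\frac{n}{(n-6)\rho^2}.
\]
The endpoints are given by $1/\rho=1\pm l$ with $l=L\sqrt{2/n}$; the second is absent if $l\ge1$. This gives the Lipschitz bound. At either endpoint $\rho-1-\log\rho\ge c\log(1+l^2)$, so $q\le C(1+2L^2/n)^{-cn}$ there.

If $N\le n^2$, this is at most $Ce^{-c\log^2N}$. Otherwise $L^2=N^{1/5}$. Since $(1+2L^2/n)^n$ increases with $n$, we may replace $n$ by a large absolute constant and obtain the bound $CN^{-11}$.
\end{proof}

\section{Calculations for Lemma~\ref{lem:weights}}\label{app:weights}

\paragraph{Conditional densities.}
Let $V=\operatorname{span}(\x,\x',\u,\u')$, which has dimension four for almost all $\theta,\theta'$. Let $t\ve$, with $\norm\ve=1$, be the component of $\x'-\x$ orthogonal to $\u$ and $\u'$. Condition on the projections of all the $\g_i$ onto $V\cap\ve^\perp$. This fixes $\vb$ and $\vb'$. For item $i$, put $\xi=\g_i^T\ve$. By \eqref{eq:split}, whether $i\in S_1$ or $i\in S_2$,
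\begin{equation}\label{eq:coords}
a_i=o_i+(\x^T\ve)\,\xi-\xi^2/\sqrt{2n}-Y,\qquad a_i'-a_i=o_i'+t\xi ,
\end{equation}
where the offsets $o_i,o_i'$ are fixed by the conditioning. The map $(\xi,Y)\mapsto(a_i,a_i')$ is a bijection of the plane with Jacobian of modulus $t$. So the conditional density of $(a_i,a_i')$ is $f_i=\phi(\xi)q(Y)/t$. Define $\bar f_i=\bar\phi(\xi)\bar q(Y)/t$. Then $\bar f_i\ge f_i$ and $\int(\bar f_i-f_i)\le3N^{-10}$.

\paragraph{The periodic factor.}
In the periodic case, Lemma~\ref{lem:wrap} shows that $a_i'-a_i$ is nearly uniform modulo $P$, and so is $a_i$ given $\xi$. Thus $(a_i,a_i')$ modulo $P$ has density at most $(1+N^{-5})^2$ times the uniform density. In either case of (W1), writing $\psi_i'$ for $\psi_i(a_i',b_i')$, we obtain
\begin{equation}\label{eq:periodic}
\int\psi_i\psi_i'\,f_i\le\int\psi_i\psi_i'\,\bar f_i\le(1+N^{-5})^2+3N^4N^{-10}\le1+3N^{-5}.
\end{equation}
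Multiplying over $i$ gives $\E\Psi_\theta\Psi_{\theta'}\le1+o(1)$.

\paragraph{Removing the factor $U$.}
Assume (W2) and \eqref{eq:fine}. In particular $\delta\le t_0$ and $L\delta\le1$. Consider admissible cubes $Q,Q'$ such that $\prod_if_i$ is not identically zero on $Q\times Q'$. A score of at least $-2\log N$ at a point of the unit ball forces $|\xi|\le\norm{\g_i}\le C\sqrt n\log N$. Also, $\xi$ varies by at most $2\delta/t\le2$ over a product of two bins. By \eqref{eq:coords} and Lemma~\ref{lem:majorant}, the gradient of $\log\bar f_i$ on that product is therefore bounded by $\Lambda$ and is $\Lambda^2$-Lipschitz, where $\Lambda=CL\log N/t_0$.

Let $\vr,\vr'$ be the displacements from the centers of $Q,Q'$, and let $f_*$ be the value of $\prod_i\bar f_i$ at the centers. Taylor's formula gives
\[
\Bigl|\log\Bigl(\prod_i\bar f_i\Big/f_*\Bigr)-\sum_i(\nu_ir_i+\nu_i'r_i')\Bigr|\le N\Lambda^2\delta^2/4
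\]
for some coefficients with $|\nu_i|,|\nu_i'|\le\Lambda$. Under the probability density proportional to $U$ on $Q$, the sums $\sum_{i\in B}\nu_ir_i$ are independent across groups. They have mean zero by symmetry and are bounded by $|B|\Lambda\delta/2$. Jensen's inequality and Hoeffding's lemma place the mean of $\exp(\sum_i\nu_ir_i)$ between $1$ and $\exp(D\Lambda^2\delta^2/8)$. The same holds on $Q'$.

By \eqref{eq:fine}, $D\Lambda^2\delta^2=o(1)$. Hence the average of $UU'\prod_i\bar f_i$ over $Q\times Q'$ is $(1+o(1))f_*$. The argument also applies with $U=U'=1$, so uniformly in the cubes,
\begin{equation}\label{eq:remove}
\int_{Q\times Q'}UU'\prod_i\bar f_i=(1+o(1))\int_{Q\times Q'}\prod_i\bar f_i .
\end{equation}
The product $\Psi_\theta\Psi_{\theta'}$ is constant on $Q\times Q'$. Summing over the cubes and using \eqref{eq:periodic}, we bound the conditional mean of $Z_\theta Z_{\theta'}$ by
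\[
(1+o(1))\prod_i\int\psi_i\psi_i'\,\bar f_i\le1+o(1).
\]

\paragraph{The first moment.}
Now condition on the projections of the $\g_i$ onto a four-dimensional subspace containing $\x$ and $\u$. This fixes $\vb$, and $a_i$ has density $q(o_i-a)$ for a fixed offset $o_i$. Call a cube \emph{regular} if $q(o_i-a)=\bar q(o_i-a)$ throughout its $i$th bin, for every $i$. On a regular admissible cube, the argument for \eqref{eq:remove} applies to the true density with a single factor $U$. Therefore
\[
\E Z_\theta\ge(1-o(1))\,\E[\Psi_\theta\one_{\rm adm}\one_{\rm reg}].
\]
Item $i$ violates regularity only if its variable $Y$ is within $\delta$ of a modified half-line. This has probability at most $e^{L\delta}N^{-10}\le3N^{-10}$. Since $\psi_i\le N^2$, and $\E\psi_j\le1+N^{-5}$ by Lemma~\ref{lem:wrap}, irregular cubes contribute $O(N^{-7})$ to $\E\Psi_\theta$. Finally $\E\Psi_\theta\le1+o(1)$, so $\E Z_\theta\ge\E[\Psi_\theta\one_{\rm adm}]-o(1)$. \qed

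\end{document}
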